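# On the Primal Form of the Augmented Lagrangian Dual for Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a primal characterization of the augmented Lagrangian dual of a feasible mixed integer linear program whose Lagrangian dual is finite. It holds for arbitrary real data, every positive penalty parameter, and every penalty that is an increasing convex function of a norm. The characterization stated by Boland and Eberhard convexifies the points whose residuals lie in a ball about the origin, and we show that it fails with three binary variables. It becomes correct when the ball is tilted and, for irrational data, explicit points and rays are added. For large penalty parameters the tilt can be dropped. We also extend Geoffrion's theorem to real data, whenever the Lagrangian dual is finite, and determine the constraint matrices for which the dual is strong, with primal attainment, on all instances having finite dual bounds.

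## 1 Introduction

A dual bound for an *Integer Program* (IP) is best understood through the primal problem that it solves. The model result is the theorem of Geoffrion [9] (see also [15, Chapter II.3.6]). For rational data, it says that the Lagrangian dual optimizes over the convex hull of the points satisfying the retained constraints, intersected with the relaxed constraints. This explains the duality gap and is the basis of column generation.

The *augmented* Lagrangian dual reduces the gap by penalizing the residual of the relaxed constraints. Boland and Eberhard [4] proposed a counterpart of Geoffrion's theorem for it. In their formula one chooses a radius, convexifies only the points whose residual lies within that radius, and pays the penalty of the radius. They stated this for real data and deduced strong duality. Feizollahi, Ahmed and Sun [8] later gave, for rational data, a different characterization, which convexifies all points in a lifted space. They also proved that a norm penalty closes the gap with a finite parameter. Exactness has since been extended to convex quadratic [10], convex [3] and nonconvex [12, 16] problems.

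The later results for integer programs rely on rationality, compactness or a finite polyhedral description. Without such hypotheses even Geoffrion's theorem can fail, as Dey, Meunier and Morán [6] have shown. We know of no primal characterization of either dual that covers mixed integer linear programs with general real data.

This paper supplies one for each dual. We first show that Theorem 1 and Proposition 3 of [4] are false as stated. Our main result, Theorem 1, then gives a formula of the kind sought in [4]. It holds for all real data and every positive penalty parameter, provided the program is feasible and its Lagrangian dual is finite. Three changes to the formula of [4] are needed, and examples show that none can be omitted in general.

- The ball is replaced by a region in which the penalty lies below an *affine* function of the residual. For the squared Euclidean norm, this allows the ball to move off centre.
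- Integrality is relaxed along certain explicit subspaces, which depend on the support of the point.
- For penalties of linear growth, certain rays are added.

For rational matrices the first change suffices, if the outer maximum is read as a supremum.

Under the same hypotheses, we show that centred balls suffice once the penalty parameter is large. Thus for rational matrices the formula of [4] is eventually correct. The construction also gives a primal form for every finite Lagrangian dual, and a necessary and sufficient condition on the constraint matrices for strong duality with primal attainment on all instances having finite dual bounds. Finally, we treat unbounded pure integer programs with real data, a case raised in the conclusion of [4].

## 2 Primal Forms of the Lagrangian and Augmented Lagrangian Duals

Let $J\subseteq[n]:=\{1,\dots,n\}$ index the integer variables, and put
$$\Lambda:=\{x\in\mathbf R^n\mid x_J\in\mathbf Z^J\},\qquad X:=\{x\in\Lambda\mid x\ge0,\ Dx=d\}.$$
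The problem (IP) is $z^{IP}:=\sup\{cx\mid Ax=b,\ x\in X\}$, where $A$ has $m$ rows. Its linear programming relaxation has value $z^{LP}$. All data are real, and $X\neq\emptyset$. For $\sigma\ge0$ define
$$z^{LR+}_\sigma(\lambda):=\sup_{x\in X}\,[cx+\lambda(b-Ax)-\sigma\rho(b-Ax)],\qquad z^{LD+}_\sigma:=\inf_\lambda z^{LR+}_\sigma(\lambda).$$
The Lagrangian dual is $z^{LD}:=z_0^{LD+}$, and the full augmented dual is $z^{LD*}:=\inf_{\sigma\geq 0} z_\sigma^{LD+}$. For rational data Geoffrion's theorem reads
$$z^{LD}=\sup\{cx\mid Ax=b,\ x\in\operatorname{conv}X\}.\tag{1}$$
Throughout, we use the same class of penalties as [4].

**Assumption 1:** $\rho(u)=\psi(\|u\|)$, where $\|\cdot\|$ is a norm on $\mathbf R^m$ and $\psi:\mathbf R_+\to\mathbf R_+$ is convex, with $\psi(0)=0$ and $\psi(t)>0$ for $t>0$.

Such a $\psi$ is a continuous increasing bijection of $\mathbf R_+$. The ratio $\psi(t)/t$ is nondecreasing, with a limit $\psi_\infty\in(0,+\infty]$. We use the convention $0\cdot\infty=0$, and write $\|\cdot\|_*$ for the dual norm.

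Theorem 1 of [4] asserts that, for every $\sigma>0$,
$$z_\sigma^{LD+}=\max_{\kappa\ge0}\Big[\sup\big\{cx\mid Ax=b,\ x\in\operatorname{conv}(X\cap\{y\mid\|b-Ay\|\le\kappa\})\big\}-\sigma\psi(\kappa)\Big],\tag{2}$$
and Proposition 3 of [4] asserts that $z^{LD*}=z^{IP}$. The hypotheses are $-\infty<z^{IP}\le z^{LP}<+\infty$ and one of three further conditions. One of these is that the LP solution set contains no line, which is automatic since $x\ge0$. Both examples below therefore satisfy the hypotheses.

**Example 1.** Let $X=\{x\in\mathbf Z_+^3\mid x_1+x_2+x_3=1\}$, $A=(0,1,-2)$, $b=0$, $c=(0,1,1)$ and $\rho(u)=\psi(|u|)$. Then
$$z_\sigma^{LR+}(\lambda)=\max\{0,\ 1-\lambda-\sigma\psi(1),\ 1+2\lambda-\sigma\psi(2)\},$$
so $z^{LD+}_\sigma=\max\{0,\,1-\sigma(2\psi(1)+\psi(2))/3\}$. The inner supremum in (2) is $0$ for $\kappa<2$ and $1$ for $\kappa\ge2$. At $\sigma=1/\psi(2)$ the right side of (2) is therefore $0$. The left side is at least $1/3$, since $2\psi(1)\le\psi(2)$.

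So (2) fails for every $\psi$. The proof in [4] applies Sion's minimax theorem to a difference of two nondecreasing functions of $\kappa$, and such a difference need not be quasi-concave.

**Example 2.** Let
$$X=\{x\in\mathbf Z_+^4\times\mathbf R_+\mid x_3+x_4=1,\ x_5=\sqrt2x_1-x_2+x_3/2\}.$$
Relax the constraint $x_5=0$ and maximize $x_3$. The only point of $\operatorname{conv}X$ with $x_5=0$ is $(0,0,0,1,0)$, so $z^{IP}=0$. However, $X$ contains points with $x_3=1$ and $x_5$ arbitrarily small. Hence $z_\sigma^{LD+}=z^{LP}=1$ for all $\sigma\ge0$. Strong duality fails, and no convex combination of points of $X$ satisfying $Ax=b$ approaches the dual value. Similar examples are used in [6] for the Lagrangian dual.

We now construct the points missing in Example 2. A subspace of $\mathbf R^J$ is *rational* if it is spanned by integer vectors. Let $\operatorname{rat}(U)$ be the smallest rational subspace containing $U\subseteq\mathbf R^J$. For $U\subseteq\mathbf R^n$ write $U_J:=\{x_J\mid x\in U\}$. Let $\mathcal S$ be the finite family of supports of points of $X$. For $S\subseteq[n]$ put
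$$E_S:=\{h\mid Dh=0,\ \operatorname{supp}h\subseteq S\},\qquad L_S:=\operatorname{span}(E_S\cap\Lambda),\qquad C_S:=L_S\cap\mathbf R^n_+.$$
Given a linear map $F$ on $\mathbf R^n$, define
$$H_S^F:=\big\{h\in E_S\mid h_J\in\operatorname{rat}\big((C_S\cap\ker F)_J\big)\big\}.$$
The *$F$-cell* of a point $x\in X$ with support $S$ is the polyhedron $(x+H^F_S)\cap\mathbf R^n_+$. Let $X^F\supseteq X$ be the union of all $F$-cells. We mainly use
$$Tx:=(Ax,cx),\qquad \hat X:=X^T,\qquad \hat z:=\sup\{cx\mid Ax=b,\ x\in\hat X\}.$$
In Example 2, with $S=\{1,2,3,5\}$, the cone $C_S\cap\ker T$ is generated by $(1,\sqrt2,0,0,0)$. The corresponding cell is the whole face $x_3=1$ of $\{x\geq 0\mid Dx=d\}$, and $\hat z=1$.

**Assumption 2:** $\hat z>-\infty$ and $z^{LD}<+\infty$.

This holds whenever $-\infty<z^{IP}\le z^{LP}<+\infty$. When $z^{LD}<+\infty$, we fix $\bar\lambda$ with $\alpha:=z_0^{LR+}(\bar\lambda)<+\infty$.

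We use Kronecker's theorem in the following form. It reduces to the cited statement on taking coordinates in a basis of the lattice $R\cap\mathbf Z^J$.

**Proposition 1 ([11, Theorem 444])** *Let $\omega\in\mathbf R^J$, $R=\operatorname{rat}(\omega)$ and $a\in R$. There are $t_q\to+\infty$ and $p^q\in R\cap\mathbf Z^J$ with $p^q-a-t_q\omega\to0$.*

**Lemma 1** *Let $x\in\Lambda$ satisfy $Dx=d$ and $\operatorname{supp}x\subseteq S$. Let $r\in C_S$ and $h\in E_S$, with $h_J\in\operatorname{rat}(r_J)$ and $x_i+h_i>0$ for all $i\in S$. Then there are $x^q\in X$ and $t_q\to+\infty$ with $x^q-(x+h)-t_qr\to0$.*

**Lemma 2** *Let $F$ be any linear map on $\mathbf R^n$.*

*(a) Each bounded set meets $F(P)$ for only finitely many $F$-cells $P$, and $F(X^F)=\overline{F(X)}$.*

*(b) Suppose $x^q\in X$, $\theta_q\geq 0$, $\theta_q\to\theta$ and $\theta_qFx^q\to v$. If $\theta>0$, then $v=\theta Fy$ for some $y\in X^F$. If $\theta=0$, then $v=Fr$ for some $r\in C_S$ with $S\in\mathcal S$.*

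*(c) If the cone $C_S\cap\ker F$ is generated by vectors of $\Lambda$ for every $S\in\mathcal S$, then $F(X^F)=F(X)$.*

**Proof.** Both lemmas are proved in the Appendix. ■

By Lemma 2(a), the set $Y:=\{(b-Ax,cx)\mid x\in\hat X\}$ is a closed, locally finite union of polyhedra. By continuity of $\rho$,
$$z_\sigma^{LR+}(\lambda)=\sup_{(u,w)\in Y}[w+\lambda u-\sigma\rho(u)].\tag{3}$$
In particular $\hat z\le z_\sigma^{LD+}\le z^{LD}$. Under Assumption 2 these values are finite and $(0,\hat z)\in Y$.

**Lemma 3** *If $\sigma\ge0$ and $z_\sigma^{LR+}(\lambda)<+\infty$, then $(c-\lambda A)r\le\sigma\psi_\infty\|Ar\|$ for all $r\in C_S$ and $S\in\mathcal S$. In particular, $cr\le0$ for every such $r$ with $Ar=0$.*

**Proof.** Apply Lemma 1, with $h=0$, to a point of $X$ with support $S$. Divide
$$cx^q+\lambda(b-Ax^q)\le z_\sigma^{LR+}(\lambda)+\sigma\rho(b-Ax^q)$$
by $t_q$ and pass to the limit. We have $\rho(b-Ax^q)/t_q\to\psi_\infty\|Ar\|$. This includes the case $Ar=0$, in which the residuals are bounded. ■

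For $\kappa\ge0$ and $\mu\in\mathbf R^m$ define the *window* $Q(\kappa,\mu)$ and an associated convex cone by
$$Q(\kappa,\mu):=\{y\mid\rho(b-Ay)\le\psi(\kappa)+\mu(b-Ay)\},\qquad Q^\infty(\mu):=\{r\mid\psi_\infty\|Ar\|\le-\mu Ar\}.$$
We call $\mu$ the *tilt*. The set $Q(\kappa,0)=\{y\mid\|b-Ay\|\le\kappa\}$ is the one in (2). For $\rho=\|\cdot\|_2^2$, a window confines the residual to an arbitrary Euclidean ball containing the origin. Put
$$K(\kappa,\mu):=\operatorname{conv}\big(\hat X\cap Q(\kappa,\mu)\big)+\sum_{S\in\mathcal S}\big(C_S\cap Q^\infty(\mu)\big),$$
$$G(\kappa,\mu):=\sup\{cx\mid Ax=b,\ x\in K(\kappa,\mu)\}.$$
If $\psi_\infty=+\infty$ or $\mu=0$, then $Q^\infty(\mu)=\ker A$. In these cases, under Assumption 2, Lemma 3 shows that the cone term can be deleted without changing $G$.

**Theorem 1** *Let Assumptions 1 and 2 hold. Then for every $\sigma>0$,*
$$z_\sigma^{LD+}=\max_{\kappa\ge0,\ \mu\in\mathbf R^m}\Big[\sup\{cx\mid Ax=b,\ x\in K(\kappa,\mu)\}-\sigma\psi(\kappa)\Big].\tag{4}$$
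*For some maximizer, the inner supremum is attained using at most $m+1$ points and rays in total. Every maximizer satisfies $\psi(\kappa)\le(z^{LD}-\hat z)/\sigma$, so $\kappa\to0$ as $\sigma\to\infty$.*

**Proof.** A *combination* consists of finitely many points $y^i\in\hat X$ $(i\in I)$, rays $y^i\in\bigcup_{S\in\mathcal S}C_S$ $(i\in I')$ and weights $\theta_i\ge0$, such that $\sum_{i\in I}\theta_i=1$ and $x:=\sum_{i\in I\cup I'}\theta_iy^i$ satisfies $Ax=b$. Define columns and penalties by
$$a^i:=(1,\,b-Ay^i),\quad p_i:=\rho(b-Ay^i)\qquad(i\in I),$$
$$a^i:=(0,\,-Ay^i),\quad p_i:=\psi_\infty\|Ay^i\|\qquad(i\in I').$$
We admit only rays with $p_i<+\infty$. The two equations imposed on the weights say that
$$\sum_i\theta_ia^i=(1,0).\tag{5}$$
The *value* of the combination is $cx-\sigma\sum_i\theta_ip_i$.

*Step 1: weak duality.* Suppose $z_\sigma^{LR+}(\lambda)<+\infty$. Apply (3) to the points of a combination and Lemma 3 to its rays. The weighted sum gives
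$$cx=cx+\lambda(b-Ax)\le z_\sigma^{LR+}(\lambda)+\sigma\sum_i\theta_ip_i.$$
Thus every combination has value at most $z^{LD+}_\sigma$.

Each $x\in K(\kappa,\mu)$ with $Ax=b$ comes from a combination in which $p_i\le(\psi(\kappa),\mu)\cdot a^i$ for all $i$. By (5), $\sum_i\theta_ip_i\le\psi(\kappa)$. Hence
$$G(\kappa,\mu)-\sigma\psi(\kappa)\le z_\sigma^{LD+}.\tag{6}$$
This argument is also valid for $\sigma=0$.

*Step 2: an asymptotically optimal sequence.* Let
$$\Gamma:=\operatorname{conv}\{(b-Ax,\ cx-\sigma\rho(b-Ax))\mid x\in X\},\qquad\Phi(u):=\sup\{w\mid(u,w)\in\Gamma\}.$$
The function $\Phi$ is concave, and it is proper because $X\ne\emptyset$ and $\Phi(u)\le\alpha-\bar\lambda u$. Moreover $z_\sigma^{LR+}(\lambda)=\sup_u[\Phi(u)+\lambda u]$. By the biconjugate theorem [17, Theorem 12.2], the finite number $z_\sigma^{LD+}$ is the value at $0$ of the upper semi-continuous hull of $\Phi$. Hence $(0,z_\sigma^{LD+})\in\overline\Gamma$.

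By Carathéodory's theorem there are points $x^{i,q}\in X$ and convex weights $\theta_i^q$, for $i=1,\dots,m+2$, such that, with $u^{i,q}:=b-Ax^{i,q}$,
$$\sum_i\theta_i^qu^{i,q}\to0,\qquad\sum_i\theta_i^q[cx^{i,q}-\sigma\rho(u^{i,q})]\to z_\sigma^{LD+}.\tag{7}$$

*Step 3: an optimal combination.* Put $s^{i,q}:=\alpha-cx^{i,q}-\bar\lambda u^{i,q}\ge0$. By (7), the sum $\sum_i\theta_i^q[s^{i,q}+\sigma\rho(u^{i,q})]$ converges. Its terms are nonnegative and $\sigma>0$, so $\theta_i^qs^{i,q}$ and $\theta_i^q\rho(u^{i,q})$ are bounded. Since $\|u\|\le1+\rho(u)/\psi(1)$, the vectors $\theta_i^qu^{i,q}$ are bounded, and therefore so are the vectors $\theta_i^qTx^{i,q}$.

Pass to a subsequence along which all $\theta_i^q$ and $\theta_i^qTx^{i,q}$ converge. Let $I$ index the weights with a positive limit $\theta_i$, and let $I'$ index the others. We apply Lemma 2(b).

For $i\in I$ there is $y^i\in\hat X$ with $Tx^{i,q}\to Ty^i$. Then $\theta_i^q\rho(u^{i,q})\to\theta_ip_i$.

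For $i\in I'$ there is a ray $y^i$ with $\theta_i^qTx^{i,q}\to Ty^i$. We give it weight $\theta_i:=1$ and claim that $\liminf_q\theta_i^q\rho(u^{i,q})\ge p_i$. This is trivial if $Ay^i=0$. Otherwise $\|u^{i,q}\|\to\infty$, and
$$\theta_i^q\rho(u^{i,q})=\|\theta_i^qu^{i,q}\|\,\frac{\psi(\|u^{i,q}\|)}{\|u^{i,q}\|}\to\psi_\infty\|Ay^i\|.$$
In particular $p_i$ is finite. By (7), these points, rays and weights form a combination of value at least $z_\sigma^{LD+}$.

*Step 4: from a combination to a window.* Take any combination. Keep its points and rays fixed, and maximize the value over all $\theta\ge0$ satisfying (5). This linear program is feasible, and it is bounded by Step 1. It therefore has a basic optimal solution $\theta^*$.

The columns $a^i$ with $\theta_i^*>0$ are linearly independent. So there are at most $m+1$ of them, and there is $(t,\mu)\in\mathbf R\times\mathbf R^m$ with
$$(t,\mu)\cdot a^i=p_i\quad\text{whenever }\theta_i^*>0.$$
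By (5), $t=\sum_i\theta_i^*p_i\ge0$, so $t=\psi(\kappa)$ for some $\kappa\ge0$. The points used by $\theta^*$ lie in $Q(\kappa,\mu)$, and the rays lie in $Q^\infty(\mu)$. Thus $x^*:=\sum_i\theta_i^*y^i$ belongs to $K(\kappa,\mu)$ and satisfies $Ax^*=b$. Moreover $cx^*-\sigma\psi(\kappa)$ is at least the value of the original combination.

Apply this to the combination of Step 3. Together with (6), it proves (4) and the attainment claims. Finally, (6) with $\sigma=0$ gives $G\le z^{LD}$. Hence every maximizer has $\sigma\psi(\kappa)=G(\kappa,\mu)-z_\sigma^{LD+}\le z^{LD}-\hat z$. ■

In Example 1, with $\psi(t)=t^2$ and $\sigma\le1/2$, the choice $\kappa=\sqrt2$, $\mu=1$ is optimal. It confines the residual to $[-1,2]$. Examples 1 and 2 show that the tilt and the set $\hat X$ are needed. The cone term is needed as well.

**Example 3.** Let $X$ consist of $x_1,x_2\in\mathbf Z_+$ and $x_3,x_4\in\{0,1\}$ with $|\sqrt2x_1-x_2|\le x_3$, written with slack variables. Relax $x_3=0$ and $x_1-x_4=0$, maximize $x_4$, and take $\rho=\|\cdot\|_1$. Here $C_S\cap\ker T=\{0\}$ for all $S$, so $T(\hat X)=T(X)$. Since $x_3=0$ forces $x_1=0$ in $X$, formula (4) without the cone term gives $0$.

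Now take the point $(0,0,0,1)$ and the ray $(1,\sqrt2,0,0)$, which belongs to $C_S$ for a support with $x_3=1$. They lie in $Q(2,\mu)$ and $Q^\infty(\mu)$, respectively, for $\mu=(0,-1)$. Hence $z_\sigma^{LD+}\ge1-2\sigma$, which is positive for $\sigma<1/2$.

Next we show that the tilt disappears for large $\sigma$.

**Theorem 2** *Let Assumptions 1 and 2 hold. There are $\bar\kappa,\Delta>0$, $\gamma\ge0$ and $\lambda^*\in\mathbf R^m$, depending on the data and the norm but not on $\psi$, with the following properties. For $0\le\kappa\le\bar\kappa$ we have $G(\kappa,0)=\hat z+\gamma\kappa$. For all $\sigma\ge\Delta/\psi(\bar\kappa)$,*
$$z_\sigma^{LD+}=z_\sigma^{LR+}(\lambda^*)=\max_{\kappa\ge0}[G(\kappa,0)-\sigma\psi(\kappa)]=\hat z+\max_{0\le\kappa\le\bar\kappa}[\gamma\kappa-\sigma\psi(\kappa)].\tag{8}$$

**Proof.** The set $Y$ is the locally finite union of the images of the cells. Let $Y_1,\dots,Y_k$ be the images that contain $(0,\hat z)$. Let $Y'$ be the union of the others, which is closed.

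Let $\mathcal T_j$ be the polyhedral cone generated by $Y_j-(0,\hat z)$, and put
$$\Pi_j:=\{\lambda\mid w+\lambda u\le0\text{ for all }(u,w)\in\mathcal T_j\}.$$
Since $\max\{w\mid(0,w)\in\mathcal T_j\}=0$, linear programming duality shows that $\Pi_j$ is a nonempty polyhedron and that
$$\sup\{w\mid(u,w)\in\mathcal T_j\}=\inf\{-\lambda u\mid\lambda\in\Pi_j\}.\tag{9}$$
The supremum is attained when it is finite.

Consider the polyhedron
$$\Omega:=\{(\lambda-\lambda^1,\dots,\lambda-\lambda^k)\mid\lambda\in\mathbf R^m,\ \lambda^j\in\Pi_j\}.$$
Let $\gamma$ be the minimum over $\Omega$ of the norm $\max_j\|\cdot\|_*$. Let $\lambda^*$ be the value of $\lambda$ in a representation of a minimizer. Each $\Pi_j$ then has a point within distance $\gamma$ of $\lambda^*$, so
$$w+\lambda^*u\le\hat z+\gamma\|u\|\tag{10}$$
on every $Y_j$. With $\beta:=\|\lambda^*-\bar\lambda\|_*$, equation (3) also gives
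$$w+\lambda^*u\le\alpha+\beta\|u\|\quad\text{on }Y.\tag{11}$$

By (11), the set $\{(u,w)\in Y'\mid\|u\|\le1,\ w+\lambda^*u\ge\hat z\}$ is compact. It has no point with $u=0$. Hence there is $\kappa_1>0$ such that (10) holds at every point of $Y$ with $\|u\|\le\kappa_1$. Averaging (10) gives $G(\kappa,0)\le\hat z+\gamma\kappa$ for $\kappa\le\kappa_1$.

The reverse inequality is clear if $\gamma=0$. If $\gamma>0$, separate $\Omega$ from the open ball of radius $\gamma$ about the origin. This gives $u^1,\dots,u^k$ with $\sum_j\|u^j\|=1$ and
$$\sum_j(\lambda-\lambda^j)u^j\ge\gamma\qquad\text{for all }\lambda\in\mathbf R^m,\ \lambda^j\in\Pi_j.$$
It follows that $\sum_ju^j=0$, and that the numbers $w_j:=\inf\{-\lambda u^j\mid\lambda\in\Pi_j\}$ are finite, with $\sum_jw_j\ge\gamma$. By (9), $(u^j,w_j)\in\mathcal T_j$.

Discard the indices with $u^j=0$, for which $w_j=0$. For all sufficiently small $\kappa\geq 0$, each point
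$$(0,\hat z)+\frac{\kappa}{\|u^j\|}(u^j,w_j)$$
lies in $Y_j$ and has a residual of norm $\kappa$. The average of these points with weights $\|u^j\|$ is $(0,\hat z+\kappa\sum_jw_j)$. Thus $G(\kappa,0)=\hat z+\gamma\kappa$ on some interval $[0,\bar\kappa]$ with $0<\bar\kappa\le\kappa_1$.

Put $\Delta:=1+\alpha-\hat z+\beta\bar\kappa$, and let $\sigma\ge\Delta/\psi(\bar\kappa)$. For $(u,w)\in Y$ with $\|u\|\ge\bar\kappa$, inequality (11) and the convexity of $\psi$ give
$$w+\lambda^*u-\hat z\le\Delta\|u\|/\bar\kappa\le\sigma\rho(u).$$
For $\|u\|\le\bar\kappa$ we use (10). By (3) and (6),
$$z_\sigma^{LD+}\le z_\sigma^{LR+}(\lambda^*)\le\hat z+\max_{0\le\kappa\le\bar\kappa}[\gamma\kappa-\sigma\psi(\kappa)]\le\sup_{\kappa\ge0}[G(\kappa,0)-\sigma\psi(\kappa)]\le z_\sigma^{LD+}.$$
Equality holds throughout, and the last supremum is attained in $[0,\bar\kappa]$. ■

Step 3 of the proof of Theorem 1 used $\sigma>0$. Without a penalty, large residuals can cancel at no cost, and we use larger cells. Put $C:=\sum_{S\in\mathcal S}C_S$ and $N:=T(C)\cap(-T(C))$. Let $T_0$ be the map $T$ followed by orthogonal projection onto $N^\perp$. The following extends (1) to real data.

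**Proposition 2** *If $z^{LD}$ is finite, then*
$$z^{LD}=\max\{cx\mid Ax=b,\ x\in\operatorname{conv}(X^{T_0})+C\}.$$

**Proof.** Suppose $z_0^{LR+}(\lambda)<+\infty$. By Lemma 3, the form $(a,w)\mapsto w-\lambda a$ is nonpositive on $T(C)$, so it vanishes on $N$. Hence $(c-\lambda A)x$ is a linear function of $T_0x$. By Lemma 2(a), it has the same supremum on $\operatorname{conv}(X^{T_0})+C$ as on $X$. Thus $cx\le z^{LD}$ for every $x$ feasible on the right side.

Conversely, Step 2 of the proof of Theorem 1 applies with $\sigma=0$ and gives $\sum_i\theta_i^qTx^{i,q}\to(b,z^{LD})$. By (14) in the Appendix, $x^{i,q}$ is the sum of a bounded vector and a vector $r^{i,q}\in C$. So $\sum_i\theta_i^qT_0r^{i,q}$ is bounded. Its terms lie in the pointed polyhedral cone $T_0(C)$, and hence each term is bounded.

Pass to a subsequence and apply Lemma 2(b) with $F=T_0$. This yields $x\in\operatorname{conv}(X^{T_0})+C$ with $(b,z^{LD})-Tx\in N$. As $N\subseteq T(C)$, adding a vector of $C$ to $x$ gives $Tx=(b,z^{LD})$. ■

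We turn to the full dual and to strong duality.

**Proposition 3** *Let Assumption 1 hold and let $z^{LD}<+\infty$. Then $z^{LD*}=\hat z$. When this value is finite, the supremum defining $\hat z$ is attained.*

**Proof.** We know that $z^{LD*}\ge\hat z$. Let $t>\hat z$ be real. The set $\{(u,w)\in Y\mid\|u\|\le1,\ w+\bar\lambda u\ge t\}$ is compact and has no point with $u=0$. So for some $\delta>0$, every point of $Y$ with $\|u\|<\delta$ has $w+\bar\lambda u<t$. By (3),
$$z_\sigma^{LR+}(\bar\lambda)\le\max\{t,\ \alpha-\sigma\psi(\delta)\},$$
and hence $z^{LD*}\le t$. Attainment follows because $Y$ is closed. ■

The cone that governs strong duality is
$$V:=C_{[n]}\cap\ker A=\{r\in\operatorname{span}(\Lambda\cap\ker D)\mid r\ge0,\ Ar=0\}.$$
It depends only on $A$, $D$ and $J$. If $A$ and $D$ are rational, it is generated by integer vectors.

**Lemma 4** *Let $z^{LD}<+\infty$. If $X$ is bounded, or if $V$ is generated by vectors of $\Lambda$, then $T(\hat X)=T(X)$.*

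**Proof.** We check the hypothesis of Lemma 2(c) for $S\in\mathcal S$. If $X$ is bounded, Lemma 1 gives $C_S=\{0\}$.

In the other case, write $r\in C_S\cap\ker T$ as a positive combination of generators of $V$ belonging to $\Lambda$. These are nonnegative, so they are supported in $S$ and lie in $C_S\cap\ker A$. By Lemma 3, $c$ is nonpositive on each of them. Since $cr=0$, they all lie in $C_S\cap\ker T$. ■

**Theorem 3** *Fix $J$, real matrices $A$ and $D$, and a penalty satisfying Assumption 1. The following are equivalent.*

*(i) The cone $V$ is generated by vectors of $\Lambda$.*

*(ii) For all real $b,c,d$ for which $z^{LD}$ and $z^{LD*}$ are finite, (IP) has an optimal solution of value $z^{LD*}$.*

**Proof.** Lemma 4 and Proposition 3 show that (i) implies (ii).

Suppose (i) fails. The pointed polyhedral cone $V$ then has an extreme ray, generated by some $r$, that contains no nonzero vector of $\Lambda$. Hence $R:=\operatorname{rat}(r_J)$ has dimension at least two. Put $L:=L_{[n]}$ and $Z:=\{i\mid r_i=0\}$. Extremality gives
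$$\{h\in L\mid Ah=0,\ h_Z=0\}=\mathbf Rr.\tag{12}$$
Let $H:=\{h\in\ker D\mid h_J\in R\}$ and $S:=[n]\setminus(Z\cap J)$. All vectors of $R$ vanish on $Z\cap J$, so $H\subseteq E_S$. By (13) in the Appendix, applied to $[n]$, we have $H_J=R$, and $H$ is spanned by vectors of $\Lambda$. Hence $H\subseteq L_S\subseteq L$ and $r\in C_S$.

Choose a maximal set $I_0\subseteq Z\setminus J$ whose coordinate functionals are linearly independent on $H$. Put
$$I:=I_0\cup(Z\cap J),\qquad U:=\{h\in L\mid Ah=0,\ h_I=0\}.$$
If $h\in U$ and $h_J\in R$, then $h\in H$, and the maximality of $I_0$ gives $h_Z=0$. By (12), $U_J\cap R=\mathbf Rr_J$. So $R\cap(\mathbf Z^J+U_J)$ is a countable union of lines, and we can choose
$$a\in R\setminus(\mathbf Z^J+U_J).$$
After adding a multiple of $r_J$, we may assume that $a_i>0$ for $i\in J\setminus Z$.

Define $y$ by $y_J=a$, $y_{I_0}=0$ and $y_i=1$ elsewhere. Then $y\ge0$, and $y$ vanishes exactly on $I$. Set
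$$b:=Ay,\qquad d:=Dy,\qquad cx:=-\sum_{i\in I}x_i.$$
Choose $h\in H$ with $h_J=a$. The point $x^0:=y-h$ has $x^0_J=0$. So it lies in $\Lambda$, is supported in $S$ and satisfies $Dx^0=d$.

Choose $g\in H$ with $g_i=1$ for all $i\in I_0$. For small $\varepsilon>0$, the point $y+\varepsilon g=x^0+(h+\varepsilon g)$ is positive on $S$. Since $Tr=0$, Lemma 1 gives $T(y+\varepsilon g)\in\overline{T(X)}$. Letting $\varepsilon\downarrow0$ yields $(b,0)\in\overline{T(X)}$. As $c\le0$, it follows that $z^{LD*}=z^{LD}=0$.

Suppose some $x\in X$ had $Ax=b$ and $cx=0$. Then $x-x^0\in\Lambda\cap\ker D\subseteq L$, so $y-x=h-(x-x^0)\in L$. Also $A(y-x)=0$ and $(y-x)_I=0$. Thus $y-x\in U$ and $a\in x_J+U_J$, contrary to the choice of $a$. So (ii) fails. ■

The instance just constructed may be infeasible, or may fail only in attainment. To obtain a feasible instance with a gap, add a binary variable $\xi$, retain $Dx=\xi d$, relax $Ax=\xi b$ and $cx=0$, and maximize $\xi$. Then $z^{IP}=0$ and $z^{LD*}=z^{LP}=1$.

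For rational matrices, Theorems 1 and 2 can be expressed in terms of $X$ alone.

**Corollary 1** *Let Assumptions 1 and 2 hold. Suppose that $A$ and $D$ are rational, or that $X$ is bounded. Then for every $\sigma>0$,*
$$z_\sigma^{LD+}=\sup_{\kappa\ge0,\ \mu\in\mathbf R^m}\Big[\sup\big\{cx\mid Ax=b,\ x\in\operatorname{conv}(X\cap Q(\kappa,\mu))\big\}-\sigma\psi(\kappa)\Big].$$
*The outer supremum is attained if $\psi_\infty=+\infty$ or $X$ is bounded. Moreover, (2) holds as written for all $\sigma\ge\Delta/\psi(\bar\kappa)$.*

**Proof.** By Lemma 4, we may replace $\hat X$ by $X$ in the definition of $G$. The last claim then follows from Theorem 2. If $\psi_\infty=+\infty$ or $X$ is bounded, the cone term can be deleted, and Theorem 1 gives the formula with attainment.

In the remaining case $D$ is rational, so $\{r\ge0\mid Dr=0\}$ has finitely many integer generators. Let $x\in X$, $r\in C_S$ and $\tau>0$. Express $\tau r$ in these generators and round each coefficient up or down. This shows that $x+\tau r$ is a convex combination of points $y\in X$ whose distance from it is bounded independently of $\tau$. For these points, $\rho(b-Ay)/\tau\to\psi_\infty\|Ar\|$ as $\tau\to\infty$.

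Take an optimal combination with points in $X$ and rays of weight one, and let $x$ be one of its points with positive weight. Replace each ray $r$ by the above representation of $x+\tau r$, with total weight $1/\tau$ taken from $x$. For large $\tau$ this is a combination without rays, and its value tends to $z_\sigma^{LD+}$. Step 4 of the proof of Theorem 1 and (6) complete the proof. ■

**Corollary 2** *Let Assumptions 1 and 2 hold, and let $J=[n]$. Then $\gamma=0$, so $z_\sigma^{LD+}=\hat z$ for all $\sigma\ge\Delta/\psi(\bar\kappa)$. If $A$ is rational, this value is $z^{IP}$, whatever the real data $D,b,c,d$.*

**Proof.** Each $L_S$ is now a rational subspace, so each $C_S$ is a rational cone. For $S\in\mathcal S$, Lemma 3 shows that $\{r\in C_S\mid(c-\bar\lambda A)r=0\}$ is a face of $C_S$. Its span is rational and contains $C_S\cap\ker T$, so it contains $H_S^T$. Therefore $cx+\bar\lambda(b-Ax)$ is constant on each cell. Thus $\bar\lambda$ lies in every $\Pi_j$, and $\gamma=0$.

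If $A$ is rational, then $V$ is a rational cone and Lemma 4 applies. ■

## 3 Comparison with Earlier Duality Results

The closest earlier characterization is that of Feizollahi, Ahmed and Sun [8]. For rational data, and in our sign convention, it reads
$$z_\sigma^{LD+}=\sup\big\{cx-\sigma\omega\mid Ax=b,\ (x,\omega)\in\operatorname{conv}\{(y,\eta)\mid y\in X,\ \eta\ge\rho(b-Ay)\}\big\}.$$
Example 2 shows that this formula does not extend to real data. Steps 1–3 of the proof of Theorem 1 provide a replacement, with attainment. Step 4 then removes the lifted variable, so that only the points in one window are convexified, as proposed in [4]. For rational data, the first formula of Corollary 1 could also be obtained by combining [8] with Step 4. For the quadratic penalty, Step 4 is the familiar correspondence between spheres and hyperplane sections of a paraboloid.

For rational data and $\psi(t)=t$, equation (8) and Lemma 4 recover the exactness theorem of [8]. Corollary 2 extends the pure integer exactness results of [4], for finite $X$, and of [8], for rational data. The papers [3, 10] allow nonlinear objectives with rational constraints, and [5, 12] treat nonlinear problems under compactness assumptions. Peng, Kasimbeyli, Flores-Bazán and Yao [16] characterize exactness for norm penalties through calmness of the value function. They give a condition on the data for finite unions of polyhedra, which covers bounded integer variables without rationality. Our results concern linear problems only, but allow irrational data and unbounded integer variables together.

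For the Lagrangian dual, Dey, Meunier and Morán [6] show that (1) can fail even with the closed convex hull, and they give sufficient conditions for its validity. Proposition 2 changes the primal set instead, and needs only that $z^{LD}$ be finite. It is classical that a full augmented dual equals the semi-continuous hull of the value function [18]. What Proposition 3 adds is the explicit set $\hat X$.

Several ingredients have precedents. Lemma 1 is of a type used for lattice-free sets [2] and integer hulls [7]. Passing from $E_S$ to $L_S$ follows the treatment of irrational equations by Meyer and Wage [14]. Xu, Wei and Yu [19] recently proved, without rationality, that the closure of a bounded mixed-integer convex representable set is a finite union of compact convex sets. Lemma 2(a) is a polyhedral counterpart in which the pieces are identified from the data. Finally, generation of a recession cone by integer or mixed integer vectors is a known sufficient condition for attainment and stability, developed by Bank and Mandel [1] from the rational case of Meyer [13]. The rounding argument in Lemma 2(c) belongs to that line of work. The new part of Theorem 3 is that, for the cone $V$, the condition is also necessary.

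## 4 Conclusions and Future Work

The interpretation proposed in [4] survives in a corrected form. The augmented Lagrangian dual convexifies the points in one window and pays a single charge for it. The window must in general be tilted, although it can be centred once the penalty parameter is large. With irrational data, the points being convexified are those of $\hat X$, and this accounts for the entire gap that remains in the limit.

These results are structural. We give no algorithm for finding $\mathcal S$ or an optimal window, and no bounds on $\bar\kappa$ and $\Delta$ in terms of encoding length. Such bounds for rational or algebraic data would be of interest. It would also be useful to know whether a column generation method can update the tilt while retaining a tractable pricing problem.

## Appendix

We begin with two observations. First, let $U\subseteq L_S$, $R:=\operatorname{rat}(U_J)$ and $H:=\{h\in E_S\mid h_J\in R\}$. Then
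$$H_J=R,\qquad H=\operatorname{span}(H\cap\Lambda)\subseteq L_S.\tag{13}$$
Indeed, $(L_S)_J$ is rational, so $R\subseteq(L_S)_J\subseteq(E_S)_J$, which gives $H_J=R$. The space $H$ is spanned by lifts of an integer basis of $R$, together with its vectors having $h_J=0$. All of these lie in $E_S\cap\Lambda$.

Second, for $S\in\mathcal S$ fix $x^S\in X$ with support $S$. Every $x\in X$ with support $S$ has $x-x^S\in E_S\cap\Lambda$, and so lies in the polyhedron
$$P_S:=(x^S+L_S)\cap\mathbf R_+^n=B_S+C_S.\tag{14}$$
Here $B_S$ is a polytope, given by the Minkowski–Weyl theorem.

**Proof. [Lemma 1]** Let $R:=\operatorname{rat}(r_J)$. By (13) there is a linear map $\ell:R\to E_S$ with $\ell(e)_J=e$ for all $e\in R$. Proposition 1 gives $t_q\to+\infty$ and $p^q\in R\cap\mathbf Z^J$ with
$$e^q:=p^q-h_J-t_qr_J\to0.$$
Note that $e^q\in R$, and put $x^q:=x+h+t_qr+\ell(e^q)$. Then $x^q_J=x_J+p^q$ is integral, $Dx^q=d$, and $x^q$ is supported in $S$. Since $x+h$ is positive on $S$, $r\ge0$ and $\ell(e^q)\to0$, we have $x^q\ge0$ for large $q$. ■

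**Proof. [Lemma 2]** For $S\in\mathcal S$ write $W_S:=C_S\cap\ker F$ and $R_S:=\operatorname{rat}((W_S)_J)$.

(a) Fix $S\in\mathcal S$ and an integer matrix $M$ with $\ker M=R_S$. Let $x\in X$ have support $S$. By (13), its cell is contained in $P_S$. The map $y\mapsto My_J$ takes the constant integer value $Mx_J$ on this cell. If another point $x'\in X$ with support $S$ gives the same value, then $x-x'\in H^F_S$, so the two cells coincide.

Let $B$ be a closed bounded box. The polyhedron $\{y\in P_S\mid Fy\in B\}$ is empty or has recession cone $W_S$. The map $y\mapsto My_J$ vanishes on $W_S$, so it is bounded on this polyhedron and takes only finitely many integer values there. As $\mathcal S$ is finite, only finitely many cells have images meeting $B$. Thus $F(X^F)$ is a locally finite union of polyhedra. It is therefore closed, and so it contains $\overline{F(X)}$.

For the reverse inclusion, we first find $r\in W_S$ with $\operatorname{rat}(r_J)=R_S$. For each rational subspace $R'\subsetneq R_S$, the set $\{r\in\operatorname{span}W_S\mid r_J\in R'\}$ is a proper subspace of $\operatorname{span}W_S$. There are countably many such $R'$, and $W_S$ has nonempty interior in its span. These subspaces therefore do not cover $W_S$, and a suitable $r$ exists.

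Now let $x+h$ lie in the cell of a point $x\in X$ with support $S$. For $0\le s<1$, the point $x+sh$ is positive on $S$. Lemma 1 and $Fr=0$ give $F(x+sh)\in\overline{F(X)}$. Letting $s\uparrow1$ proves the inclusion.

(b) If $\theta>0$, then $Fx^q\to v/\theta$, and part (a) applies. If $\theta=0$, pass to a subsequence with constant support $S$. By (14), $x^q=y^q+r^q$ with $y^q\in B_S$ and $r^q\in C_S$. Then $F(\theta_qr^q)\to v$. The cone $F(C_S)$ is polyhedral, hence closed, so it contains $v$.

(c) Let $r^1,\dots,r^p\in\Lambda$ generate $W_S$. Then $R_S$ is spanned by the integer vectors $r^j_J$. Let $y=x+h$ lie in the cell of a point $x\in X$ with support $S$, and write $h_J=\sum_ja_jr^j_J$. Put
$$y':=y+\sum_j(\lceil a_j\rceil-a_j)r^j.$$
Then $y'\ge0$, $Dy'=d$, and $y'_J=x_J+\sum_j\lceil a_j\rceil r^j_J$ is integral. Thus $y'\in X$ and $Fy'=Fy$. ■
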